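# The Exact Complexity of Probabilistic Neuro-Symbolic Robustness Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic neuro-symbolic (NeSy) system passes the outputs of a neural network to a weighted model counter. Manginas et al. (2025) showed that one step in verifying such a system, the propagation of probability intervals through the formula (E-WMC), is $\mathrm{NP}^{\mathrm{PP}}$-complete. We determine the complexity of the whole verification task. For ReLU networks with sigmoid or softmax outputs, under $\ell_\infty$ or $\ell_1$ perturbations, the existence of a counterexample is complete for $\exists\mathbb R^\Sigma$, the existential theory of the reals with summation. This class contains both $\mathrm{NP}^{\mathrm{PP}}$ and $\exists\mathbb R$. Membership holds unconditionally for the true exponential function, and hardness needs only one sigmoid layer and a monotone 2-CNF. After knowledge compilation, the problem is $\exists\mathbb R$-complete. We also sharpen the original theorem: E-WMC is $\mathrm{NP}^{\mathrm{PP}}$-complete for 2-CNFs, at every fixed threshold in $(0,1)$, with arbitrarily narrow intervals.

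## 1 Introduction

Neuro-symbolic systems divide a prediction between a neural network, which estimates the probabilities of concepts, and a logical component, which reasons about them (Manhaeve et al., 2018). Such a system is robust at an input if no small perturbation moves the probability of its conclusion across a threshold.

Manginas et al. (2025) formulated this verification task. Their complexity analysis assumes that each network output has been enclosed in an interval, and proves that optimizing over these intervals is $\mathrm{NP}^{\mathrm{PP}}$-complete. Intervals, however, forget that all outputs depend on the same input. The analysis therefore gives no upper bound for verification itself, and leaves open whether its lower bound is the right one.

We make the following contributions. (a) Our main result, Proposition 1, shows that exact end-to-end verification is $\exists\mathbb R^\Sigma$-complete. This raises the lower bound from $\mathrm{NP}^{\mathrm{PP}}$ and supplies a matching upper bound. (b) We extend the $\mathrm{NP}^{\mathrm{PP}}$-completeness of E-WMC to 2-CNFs with bounded occurrences, a fixed threshold and narrow intervals. On 2-CNFs, the original reduction yields only polynomial-time instances. (c) We show that compiling the formula lowers exact verification to $\exists\mathbb R$-completeness, while allowing a numerical tolerance lowers it to $\mathrm{NP}^{\mathrm{PP}}$-completeness. All reductions are polynomial-time and many-one.

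## 2 Background

### 2.1 Probabilistic NeSy Systems

A *system* consists of a network and a Boolean formula $\phi$ on $k$ variables. The network computes logits through affine layers with rational parameters and ReLU activations. This covers convolutions and max pooling. Sigmoids $\sigma(z)=1/(1+e^{-z})$ or softmax blocks turn the logits into a vector $p(x)\in[0,1]^k$. As in DeepProbLog, we also allow *facts*, which are variables with a constant rational probability. The output is

$$P(x)=\mathrm{WMC}(\phi,p(x)),\qquad \mathrm{WMC}(\phi,p)=\sum_{\omega\models\phi}\ \prod_{i=1}^k\big(\omega_ip_i+(1-\omega_i)(1-p_i)\big).\tag{1}$$

Rationals are written in binary. A variable is *fair* if its probability is $1/2$. A 2-CNF has at most two literals per clause, and it is *monotone* if no literal is negated. *Bounded occurrence* means that each variable lies in at most an absolute constant number of clauses.

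### 2.2 Knowledge Compilation

Knowledge compilation translates $\phi$ into a representation from which an arithmetic circuit for $\mathrm{WMC}(\phi,\cdot)$ can be read off (Darwiche and Marquis, 2002). We call a system *compiled* if it is given with such a division-free circuit in place of $\phi$. A particularly simple representation is an ordered binary decision diagram (OBDD) of width $w$. It reads each variable once, in a fixed order, using $w$ memory states.

### 2.3 Real Arithmetic with Summation

A *term* is an expression tree built from $0$, $1$, variables, $+$, $-$, $\times$ and the operator $\sum_{u\in\{0,1\}}$. An *existential formula* is a Boolean combination of comparisons of terms, preceded by existential real quantifiers. The class $\exists\mathbb R^\Sigma$ consists of the problems reducible to the truth of such sentences. Without summation one obtains $\exists\mathbb R$. We have

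$$\mathrm{NP}^{\mathrm{PP}}\cup\exists\mathbb R\ \subseteq\ \exists\mathbb R^\Sigma\ \subseteq\ \mathrm{PSPACE}.$$

The $\mathrm{NP}^{\mathrm{PP}}$-complete problem E-MAJSAT is directly expressible by such a sentence, and the last inclusion is due to Bläser et al. (2024).

The *length* of a polynomial is the sum of the absolute values of its coefficients. By induction, a term with $L$ nodes has degree at most $L$ and length at most $2^L$. We use three known results.

**Quantifier elimination** (Basu et al., 2006, Theorem 14.16). Consider a formula with one free variable and $m$ existential variables, whose integer polynomials have degree at most $d\ge2$ and coefficient bit size at most $\tau$. It has a quantifier-free equivalent with degrees $d^{O(m)}$ and bit sizes $\tau d^{O(m)}$. Expanding terms, we obtain an absolute integer constant $c$ with the following property.

> **(QE)** Let $\Phi(s)$ be an existential formula of size $L\ge2$, and let $D=2^{L^c}$. Every boundary point $\alpha$ of $\{s\in\mathbb R:\Phi(s)\}$ is a root of a nonzero integer polynomial of degree at most $D$ and length at most $2^D$. In particular, $\alpha=0$ or $2^{-D}\le|\alpha|\le2^D$.

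**Transcendence measure of $e$** (Nesterenko and Waldschmidt, 1996, Theorem 4). If $Q\ne0$ is an integer polynomial of degree at most $d$ and length at most $\ell$, where $\ell\ge3$, then

$$|Q(e)|\ge\exp\big(-1.3\cdot10^5\,d^2(\ln\ell+d)\big).\tag{2}$$

**Gauss's formula** (Borwein and Borwein, 1987, Chapter 1). For $0<r\le1$, set $a_0=1$, $b_0=r$, $a_{i+1}=(a_i+b_i)/2$ and $b_{i+1}=\sqrt{a_ib_i}$. The common limit $M(r)$ satisfies $b_i\le M(r)\le a_i$ and

$$\frac{\pi}{2M(r)}=\int_0^\infty\frac{dt}{\sqrt{(1+t^2)(r^2+t^2)}}.\tag{3}$$

## 3 Exact Neuro-Symbolic Robustness Verification

### 3.1 Problem Statement

Fix the norm to be $\ell_\infty$ or $\ell_1$, and fix a comparison $\bowtie\ \in\{\ge,>,\le,<\}$.

**Definition 1 (E-NeSy).** Given a system, a rational input $x$, a rational $\epsilon>0$ and a rational $T\in[0,1]$, is there a real vector $x'$ with $\|x'-x\|\le\epsilon$ and $P(x')\bowtie T$?

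Manginas et al. call an instance robust when the minimum of $P$ on the ball exceeds $T$. This is the complement of E-NeSy for $\le$. Their complexity theorem concerns the following problem.

**Definition 2 (E-WMC).** Given $\phi$, closed rational intervals $I_1,\dots,I_k\subseteq[0,1]$ and a rational $T$, does some $p\in\prod_iI_i$ have $\mathrm{WMC}(\phi,p)\ge T$?

For an example of the difference, let $\phi=\textsf{brake}\lor\textsf{accelerate}$, with probabilities $\sigma(x')$ and $\sigma(-x')$ for $|x'|\le1$. The minimum of $P$ is $3/4$, attained at the interior point $x'=0$. Even the tightest intervals give a minimum of $1-\sigma(1)^2<1/2$. The $\mathrm{NP}^{\mathrm{PP}}$ algorithm for E-WMC guesses interval endpoints, so it does not apply to E-NeSy.

Our lower bounds use *elementary* networks. In these, every output is one of $\sigma(x'_i)$, $\sigma(-x'_i)$ or $\sigma(0)=1/2$, and the ball is centred at $x=0$. There are no hidden layers and no biases.

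### 3.2 Exact Solution Complexity

**Proposition 1 (Complexity of E-NeSy).** *For each of the four comparisons, E-NeSy is $\exists\mathbb R^\Sigma$-complete. Hardness holds for elementary networks and every fixed rational $\epsilon>0$, in each of the following settings:*

1. *$\phi$ is a monotone bounded-occurrence 2-CNF, and there are no facts;*
2. *$\phi$ is a monotone bounded-occurrence 2-CNF, and $T$ is any fixed rational in $(0,1)$;*
3. *$T=1/2$, and there are no facts.*

*Proof.* We start with membership. Introduce real variables $h_1,\dots,h_r$ for the perturbed input and the values of all neurons up to the logits. For the $\ell_1$ norm, also include upper bounds on the numbers $|x'_i-x_i|$. The ball and the network are then described by a polynomial-size Boolean combination of inequalities $\sum_i a_ih_i+b\ge0$ with integer coefficients.

Substitute $E_i=e^{h_i}$, which is a bijection onto the positive reals. Each inequality becomes

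$$s^b\prod_iE_i^{a_i}\ge1,\qquad\text{where } s=e.$$

Inverses and repeated squaring define these powers with polynomially many auxiliary variables. We conjoin their defining equations, and the conditions $E_i>0$, outside the Boolean combination.

A sigmoid output $p$ with logit $h_i$ is defined by $p(1+E_i)=E_i$. A softmax output is defined by $p\sum_jE_j=E_i$, with $j$ ranging over its block. Finally, (1) is a polynomial-size term: write $\phi$ with $\land$ and $\lnot$, replace these by multiplication and subtraction from $1$, multiply by the weight of $\omega$, and sum over $\omega$.

We have built an existential formula $\Phi(s)$ such that the instance is positive exactly when $\Phi(e)$ holds. Lemma 1 in Appendix A turns it, in polynomial time, into an equivalent sentence without the constant $e$.

The hardness proof is given in Appendix B. From a sentence it constructs a term $F$ that is positive somewhere near the origin if the sentence is true, and negative throughout $[-1,1]^n$ otherwise. It then constructs a system satisfying the exact identity

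$$P(x')=T+\gamma\,F\big(\tanh(x'_1/2),\dots,\tanh(x'_n/2)\big),\qquad\gamma>0.\tag{4}$$

This handles $\ge$ and $>$, and replacing $F$ by $-F$ handles $\le$ and $<$. ∎

Consequently, exact robustness is decidable in polynomial space. Moreover, E-NeSy reduces to E-WMC if and only if $\exists\mathbb R^\Sigma=\mathrm{NP}^{\mathrm{PP}}$. That equality would give $\exists\mathbb R\subseteq\mathrm{NP}^{\mathrm{PP}}$, well below the recent bound placing $\exists\mathbb R$ in the fourth level of the counting hierarchy (Meiburg, 2026). For monotone formulas the contrast is greater, since E-WMC is then a single PP query at the upper endpoints.

### 3.3 Interval-Based Verification

The reduction of Manginas et al. copies the formula of an E-MAJSAT instance and uses $T=1/2$ with the intervals $[0,1]$ and $\{1/2\}$. Such instances are in P for 2-CNFs, and in NP for every fixed clause width (Akmal and Williams, 2021). With general rational probabilities, width two already has the full complexity.

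**Proposition 2 (E-WMC on 2-CNFs).** *Fix rationals $T\in(0,1)$ and $\delta\in(0,1]$. E-WMC with threshold $T$ is $\mathrm{NP}^{\mathrm{PP}}$-complete on bounded-occurrence 2-CNFs with intervals of width at most $\delta$. The same holds with $\le T$ in place of $\ge T$.*

*Proof.* Membership follows as in Manginas et al.: the function (1) is multilinear in $p$, so it suffices to guess endpoints and count. Hardness is proved in Appendix C. ∎

The clause width is optimal, since for a conjunction of literals each variable can be optimized separately.

### 3.4 Compilation and Tolerance

Compilation makes the count easy to evaluate and so places E-WMC in NP. The continuous part of the verification problem remains hard.

**Proposition 3 (Compiled systems).** *For each of the four comparisons, E-NeSy on compiled systems is $\exists\mathbb R$-complete. Hardness holds for elementary networks, OBDDs of width four, no facts, $T=1/2$, and every fixed rational $\epsilon>0$.*

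*Proof.* For membership, repeat the proof of Proposition 1 with one variable and one equation for each gate of the arithmetic circuit. No summation occurs, and Lemma 1 introduces none. Hardness is proved in Appendix D. ∎

The class $\mathrm{NP}^{\mathrm{PP}}$ does describe the whole system if the verifier may answer arbitrarily in close cases.

**Proposition 4 (Verification with a tolerance).** *Given also a rational $\tau>0$ in binary, distinguishing $\max P\ge T$ from $\max P\le T-\tau$ on the ball is $\mathrm{NP}^{\mathrm{PP}}$-complete as a promise problem.*

*Proof.* For membership, note that WMC is 1-Lipschitz in each probability. Hence $P$ has a computable Lipschitz bound with polynomially many bits. Rounding an optimal perturbation towards zero, to polynomially many bits, keeps it in the ball and changes $P$ by at most $\tau/8$. Guess a point of the ball with this precision. Approximate each probability within $\tau/(8k)$ by a dyadic number in $[0,1]$, which takes polynomial time. Accept if a PP oracle reports that the resulting count is at least $T-\tau/2$.

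For hardness, take an E-MAJSAT formula with $n\ge1$ choice variables and $m\ge1$ fair variables. Its optimal satisfaction probability $\mu$ is a multiple of $2^{-m}$. Use the unit ball at the origin, and give choice variable $j$ the probability $\sigma(n(n+m+3)x'_j)$. Multilinearity gives $\max P\le\mu$. The points with coordinates $\pm1/n$ give

$$\max P\ge\mu-ne^{-(n+m+3)}\ge\mu-2^{-m-2}.$$

So $T=1/2-2^{-m-2}$ and $\tau=2^{-m-1}$ distinguish $\mu\ge1/2$ from $\mu<1/2$. ∎

## 4 Related Work

The closest work is that of Manginas et al. (2025). Related $\mathrm{NP}^{\mathrm{PP}}$-completeness results concern credal networks (Cozman and Mauá, 2015) and parameter tuning (Kwisthout and van der Gaag, 2008). Shared parameters make reachability in parametric Markov chains $\exists\mathbb R$-complete for non-strict thresholds (Junges et al., 2021). The hardness part of Proposition 3 follows their approach of encoding a polynomial as an acceptance probability. The class $\exists\mathbb R^\Sigma$ comes from the study of probabilistic logics (van der Zander et al., 2023; Bläser et al., 2024). Lemma 2 adapts to this class the squaring-chain techniques known for bounded and strict formulas (Schaefer and Štefankovič, 2024).

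Verification with smooth activations is in general tied to Tarski's exponential function problem (Isac et al., 2023). Our exponential substitution follows Ivanov et al. (2019), who prove decidability for one sigmoid layer when certain exponentials of the data are rational. Lemma 1 combines (2) with the arithmetic-geometric mean method for logarithms (Brent, 1976). Similar ideas appear in the treatment of machine constants by Allender et al. (2009) and in the use of transcendence measures by Gallego-Hernández and Mansutti (2025).

Counting with 2-CNFs is known to be hard under oracle reductions, also for polynomials (Briquel and Koiran, 2009), and through differences of two counts (Bannach et al., 2025). Optimization calls for a single count whose offset does not depend on the parameters being optimized. Lemma 4 provides one. Its cancellation around a cycle resembles the high-temperature expansion of the Ising model on a ring.

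## 5 Conclusion

Finding whether a probabilistic NeSy system has a counterexample to robustness is $\exists\mathbb R^\Sigma$-complete. The problem becomes $\exists\mathbb R$-complete after compilation and $\mathrm{NP}^{\mathrm{PP}}$-complete with a tolerance. These are completeness results and do not separate the classes. The lower bounds of Propositions 1 and 3 hold for every $\ell_p$ norm. Our exact upper bounds do not cover Euclidean balls or stacked sigmoid layers, where a variable and its exponential occur together.

## Appendix A. Eliminating the Constant $e$

**Lemma 1.** *From an existential formula $\Phi(s)$ one can compute in polynomial time an existential sentence equivalent to $\Phi(e)$, without adding summations.*

*Proof.* **$\Phi$ is constant near $e$.** Take $L$ and $D$ as in (QE). Let $\alpha$ be a boundary point with $|\alpha-e|\le1$, and let $Q$ be its polynomial. On $[0,4]$ we have $|Q'|\le D\,2^D4^D\le2^{4D}$. By (2), $|Q(e)|\ge2^{-4\cdot10^5D^3}$. The mean value theorem gives

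$$|\alpha-e|\ge2^{-2^{19}D^3}=2^{-2^N},\qquad N=3L^c+19.$$

So $\Phi$ has a constant truth value on $|s-e|<2^{-2^N}$. It suffices to construct a summation-free existential formula $\Theta(s)$, of size polynomial in $N$, which holds at $e$ and only within this interval. The required sentence is then $\exists s\,(\Theta(s)\land\Phi(s))$.

**Approximating the logarithm.** Let $I(r)$ be the integral in (3). The substitution $t\mapsto r/t$ shows that $I(r)$ is twice the integral over $[0,\sqrt r]$. On that range $1-r/2\le(1+t^2)^{-1/2}\le1$. Thus $(1-r/2)J\le I(r)\le J$, where

$$J=2\int_0^{\sqrt r}\frac{dt}{\sqrt{r^2+t^2}}=\ln\frac4r+2\ln\frac{1+\sqrt{1+r}}2.$$

The last summand lies in $[0,r/2]$, and $(r/2)\ln(4/r)\le\sqrt r$. Therefore $|I(r)-\ln(4/r)|\le\sqrt r$.

Put $\theta=2^{-2^{N+3}}$ and $R=N+6$, and suppose that $2^{-2^R}=\theta^8\le r\le1$. The ratios $\rho_i=b_i/a_i$ satisfy $\rho_{i+1}=2\sqrt{\rho_i}/(1+\rho_i)$, so

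$$\rho_{i+1}\ge\sqrt{\rho_i},\qquad 1-\rho_{i+1}\le(1-\rho_i)^2.$$

The first inequality gives $\rho_R\ge1/2$. The second then gives $1-\rho_{2R+1}\le2^{-2^{R+1}}\le r^2$.

Set $A(r)=1/a_{2R+1}$. Since $M(r)\ge r$,

$$0\le\frac1{M(r)}-A(r)\le\frac{1-\rho_{2R+1}}{M(r)}\le r.$$

Hence $|\frac\pi2A(r)-\ln(4/r)|\le3\sqrt r$. For $1\le y\le3$, the difference $\Lambda(y)=A(\theta^4/y)-A(\theta^4)$ therefore satisfies

$$\big|\tfrac\pi2\Lambda(y)-\ln y\big|\le6\theta^2.$$

**The formula $\Theta$.** Let $\Delta(s)=\theta\Lambda(s)-\Lambda(1+\theta)$. Using $|\ln(1+\theta)-\theta|\le\theta^2/2$ and $\theta\le2^{-8}$, we obtain

$$\big|\tfrac\pi2\Delta(s)-\theta(\ln s-1)\big|\le7\theta^2\qquad(2\le s\le3).$$

Let $\Theta(s)$ state that $2\le s\le3$ and $|\Delta(s)|\le5\theta^2$. It holds at $e$ because $14/\pi<5$. Conversely, it implies $|\ln s-1|\le15\theta$, and so $|s-e|\le45\theta<2^{-2^N}$.

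Computing $\theta$ and $\Delta(s)$ takes $O(N)$ arithmetic operations and positive square roots. Each is defined by one new variable and constantly many constraints, so $\Theta$ has the required size. ∎

## Appendix B. Hardness of E-NeSy

We pass from a sentence to a term, from the term to a Boolean circuit, and from the circuit to a 2-CNF.

**Lemma 2.** *Given an existential sentence $S$ and an integer $K\ge8$, one can compute in polynomial time a term $F(\xi_1,\dots,\xi_n)$ such that:*

- *if $S$ is true, then $F(\xi)>0$ for some $\xi$ with $\|\xi\|_1\le5/K$;*
- *if $S$ is false, then $F<0$ throughout $[-1,1]^n$.*

*Proof.* **One equation.** Remove negations so that every atom is $Q=0$, $Q\ge0$ or $Q>0$. Replace these by $Q^2$, $(Q-u^2)^2$ and $(Qu^2-1)^2$ respectively, with a fresh real variable $u$ each time. Replace conjunction by addition and disjunction by multiplication. The result is a nonnegative term $H(t)$ that has a real zero exactly when $S$ is true.

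**A small solution.** Apply (QE) to $\exists t\,(H(t)=0\land\sum_it_i^2\le s)$. It yields a computable, polynomially bounded integer $a$ such that, if $H$ has a zero, it has one with $\|t\|_1\le2^{2^a}$.

Let $d$ be the formal degree of $H$ in $t$. The polynomial $H^*(w,t)=w^dH(t/w)$ has a term of quadratic size: at each addition or subtraction, multiply the child of lower formal degree by the missing power of $w$. Define

$$G=H^*(w_{a+1},t)^2+(Kw_0-1)^2+\sum_{i=0}^{a}(w_{i+1}-w_i^2)^2.$$

A zero of $G$ has $w_i=K^{-2^i}\ne0$ and so gives a zero of $H$. Conversely, scale a bounded zero of $H$ by $K^{-2^{a+1}}$. This gives a zero of $G$ of $\ell_1$ norm at most $3/K$, because $\sum_iw_i\le2/K$ and $(2/K^2)^{2^a}\le1/K$.

If $S$ is false, the minimum of $G$ with all variables in $[-1,1]$ is positive. This minimum is the boundary point of the set of $s$ such that $G\le s$ somewhere on that cube. By (QE) it is at least $2^{-2^N}$, for a computable, polynomially bounded $N$.

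**A strict inequality.** Define

$$F=z_N^2-64(Kz_0-1)^2-64\sum_{i=0}^{N-1}(z_{i+1}-z_i^2)^2-G.$$

If $S$ is true, take the small zero of $G$ and $z_i=K^{-2^i}$. Then $F=z_N^2>0$, and the $\ell_1$ norm is at most $5/K$.

Now suppose that $F\ge0$ at some point of $[-1,1]^n$, and put $\eta=|z_N|/8\le1/8$. Then $|Kz_0-1|\le\eta$, so $|z_0|\le1/4$. Also $|z_{i+1}|\le z_i^2+\eta$. With $\beta_i=2^{-2^i-1}$, induction gives $|z_i|\le\max(\beta_i,2\eta)$, since

$$z_i^2+\eta\le\max(2\beta_i^2,\ 8\eta^2,\ 2\eta)=\max(\beta_{i+1},2\eta).$$

As $2\eta=|z_N|/4$, this forces $|z_N|\le\beta_N$. Hence $G\le z_N^2<2^{-2^N}$, and $S$ is true. ∎

Consider a Boolean circuit $C$ with $b$ *marked* inputs $y_1,\dots,y_b$. Write $\mathrm{acc}_C(q)$ for its acceptance probability when the inputs are independent, $y_j$ has probability $q_j$, and the unmarked inputs are fair.

**Lemma 3.** *Given a term $F(\xi)$ with $L$ nodes, one can compute in polynomial time a circuit $C$ and indices $\iota(1),\dots,\iota(b)$ such that, for all $\xi\in[-1,1]^n$,*

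$$\mathrm{acc}_C(q)=\tfrac12+2^{-L-1}F(\xi),\qquad\text{where } q_j=(1+\xi_{\iota(j)})/2.$$

*Proof.* Give the summation variables distinct names. Replace the $j$-th leaf that carries a real variable, say $\xi_{\iota(j)}$, by $2y_j-1$. Replace each $\sum_uQ$ by $2Q$, and make $u$ a fair input. The resulting expression is an integer $V$ with $|V|\le2^L$.

Conditioned on the summation variables that are free in a subterm, the expectation of its replacement equals the value of the subterm. This follows by induction. At a product, the two children use disjoint remaining inputs and are conditionally independent. Thus $\mathbb E V=F(\xi)$.

Use $L+1$ further fair inputs to draw $U$ uniformly from $\{-2^L,\dots,2^L-1\}$, and accept if $U<V$. Given $V$, this has probability $1/2+2^{-L-1}V$. The test has a polynomial-size circuit. ∎

**Lemma 4.** *Given a circuit $C$ and rationals $\delta\in(0,1]$ and $T\in(0,1)$, one can compute in polynomial time a monotone bounded-occurrence 2-CNF $\phi$ with distinguished variables $v_j,v'_j$ for $j\le b$, rational probabilities for its other variables, and a rational $\gamma>0$, with the following property. Let $q\in[0,1]^b$. Suppose that the pairs $(v_j,v'_j)$ and the other variables are mutually independent, and that*

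$$\Pr[v_j]=1-\Pr[v'_j]=\tfrac12+\delta\big(q_j-\tfrac12\big).$$

*Then, whatever the dependence within each pair,*

$$\Pr[\phi]=T+\gamma\big(\mathrm{acc}_C(q)-\tfrac12\big).\tag{5}$$

*For $\delta=1$ there is also a fair version, in which all other variables are fair and $T$ is a dyadic number in $(0,1)$ computed by the construction.*

*Proof.* **Local factors.** We may assume that $C$ consists of binary AND gates and NOT gates, has fan-out at most two, and has $h\ge2$ gates. Introduce a fair variable for every input and every gate. Form a list $f_1,\dots,f_m$ consisting of:

- for each gate, the indicator that its variable agrees with the gate applied to its inputs;
- for the output, the function $2y_{\rm out}-1$;
- for each marked input, the function $\frac12\big(\delta(v_j+v'_j)+(2y_j-1)(v_j-v'_j)\big)$.

Each factor has at most three variables and takes values in $[-1,1]$. Averaging a factor of the last kind over $(v_j,v'_j)$ gives $\delta q_j$ if $y_j=1$, and $\delta(1-q_j)$ if $y_j=0$. Every input assignment has exactly one consistent assignment to the gates. Therefore

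$$\mathbb E\prod_if_i=\delta^b\,2^{-b-h}\big(2\,\mathrm{acc}_C(q)-1\big).\tag{6}$$

**Positive coefficients.** Read the indices $i$ modulo $m$. Introduce fair variables $u_i,u'_i$, and put

$$g_i=(u_i-u'_i)(u_{i+1}-u'_{i+1})\,f_i.$$

Let $S_i$ be the set of variables appearing in this expression, other than the distinguished ones. For a rational $\lambda\in(0,2]$ to be chosen, define $B_i=\prod_{z\in S_i}(1+\lambda z)$. If $f_i$ is the factor of marked input $j$, include in $B_i$ the extra factor $1+\lambda v_j+\lambda v'_j$. Finally, set

$$R_i=B_i+\kappa g_i,\qquad\kappa=(\lambda/2)^7.$$

The multilinear expansion of $g_i$ has at most seven variables, no constant term, and no monomial containing $v_jv'_j$. Since $|g_i|\le1$, Möbius inversion bounds a coefficient of degree $d$ by $2^d$ in absolute value. The same monomial has coefficient $\lambda^d\ge\kappa2^d$ in $B_i$. We can thus write

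$$R_i=1+\sum_t\alpha_tM_t,$$

with rationals $\alpha_t>0$ and nonconstant monomials $M_t$. As $g_i$ vanishes at the all-ones point $\mathbf 1$,

$$1+\sum_t\alpha_t=B_i(\mathbf 1)\le(1+\lambda)^7.\tag{7}$$

**The formula.** For each $i$ and each summand $t$ of $R_i$, introduce a new variable $a_t$ with probability $1/(1+\alpha_t)$. Add the clause $a_t\lor z$ for every variable $z$ of $M_t$. Add $a_t\lor a_{t'}$ for all distinct summands $t,t'$ of the same $R_i$.

The clauses for $i$ hold exactly when all its variables $a_t$ are true, or when a single $a_t$ is false and $M_t=1$. Conditioned on all variables other than the $a_t$, this has probability $R_i/Z_i$, where $Z_i=\prod_t(1+\alpha_t)$. These events are conditionally independent for different $i$. With $Z=\prod_iZ_i$, we get

$$\Pr[\phi]=\frac1Z\,\mathbb E\prod_iR_i=\frac1Z\sum_{X\subseteq\mathbb Z_m}\kappa^{|X|}\,\mathbb E\Big[\prod_{i\in X}g_i\prod_{i\notin X}B_i\Big].$$

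**Cancellation.** Exchanging $u_i$ and $u'_i$ preserves the distribution and every $B_l$. It negates $g_{i-1}$ and $g_i$, and fixes the other $g_l$. If $X$ is neither empty nor all of $\mathbb Z_m$, there is an $i$ such that exactly one of $i-1$ and $i$ lies in $X$. The corresponding expectation equals its own negative, so it vanishes.

Only two summands remain. Since $\mathbb E(u_i-u'_i)^2=1/2$,

$$\Pr[\phi]=T_0+\frac{(\kappa/2)^m}{Z}\,\mathbb E\prod_if_i,\qquad T_0=\frac1Z\,\mathbb E\prod_iB_i=\frac{(1+\lambda)^b}{Z}\prod_z\frac{1+(1+\lambda)^{n_z}}2.$$

Here $z$ ranges over $\bigcup_iS_i$, and $n_z$ counts the sets $S_i$ containing $z$. We used $\mathbb E(v_j+v'_j)=1$. Thus $T_0$ is computable in polynomial time and does not depend on $q$. By (6), equation (5) holds with $T_0$ in place of $T$. By (7) we have $1\le B_i\le Z_i$, so $1/Z\le T_0\le1$.

**Choosing $\lambda$.** For a prescribed $T$, take $\lambda=(1-T)/(127m)$. Since $(1+\lambda)^7\le1+127\lambda$ for $\lambda\le1$, equation (7) gives $Z_i\le e^{127\lambda}$. Hence $T_0\ge1-127m\lambda=T$. Add a unit clause on a fresh variable of probability $T/T_0$ to obtain (5).

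For the fair version, take $\delta=1$ and $\lambda=2$. Then $\kappa=1$, and the factor of a marked input is $y_jv_j+(1-y_j)v'_j$. All coefficients of $R_i$ are therefore integers. Repeat monomials so that every $\alpha_t=1$, which makes every $a_t$ fair. Now $Z$ is a power of two, so $T_0$ is dyadic. Also $T_0<1$, because $B_i$ is not constant. Put $T=T_0$.

In both versions each $R_i$ has at most $3^7$ summands, and each variable appears in at most four of the $R_i$. So $\phi$ has bounded occurrence. ∎

*Proof of hardness in Proposition 1.* Let $S$ be an existential sentence, and choose an integer $K\ge\max(10,15/\epsilon)$. Apply Lemmas 2, 3 and 4 with $\delta=1$. Give $v_j$ the probability $\sigma(x'_{\iota(j)})$, and give $v'_j$ the probability $\sigma(-x'_{\iota(j)})$.

For setting 1, use the fair version of Lemma 4 and give all other variables logit $0$. For setting 2, use the prescribed $T$ and make the other variables facts. Since $\sigma(x)=(1+\tanh(x/2))/2$, identity (4) holds in both cases.

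For setting 3, start from the formula $\phi$ and dyadic threshold $T_0$ of setting 1. Write $1-T_0=0.\beta_1\dots\beta_r$ in binary. Begin with $\psi$ false. For $l=r,\dots,1$, replace $\psi$ by $c_l\lor\psi$ if $\beta_l=1$, and by $c_l\land\psi$ otherwise, where $c_l$ is a fresh fair variable. Each step maps $\Pr[\psi]$ to $(\Pr[\psi]+\beta_l)/2$, so at the end $\Pr[\psi]=1-T_0$. With one more fair variable $c_0$, the formula $(c_0\land\phi)\lor(\lnot c_0\land\psi)$ satisfies (4) with $T=1/2$.

**($\Longrightarrow$)** Suppose that $S$ is true. Take $\xi$ from Lemma 2 and put $x'_i=2\operatorname{artanh}\xi_i$. As $|\xi_i|\le1/2$, we have $|x'_i|\le3|\xi_i|$. Thus $\|x'\|\le\|x'\|_1\le15/K\le\epsilon$, and $P(x')>T$.

**($\Longleftarrow$)** Suppose that $P(x')\ge T$ for some $x'$. By (4), $F$ is nonnegative at a point of $[-1,1]^n$, so $S$ is true.

This proves hardness for $\ge$ and $>$. Applying Lemmas 3 and 4 to $-F$ proves it for $\le$ and $<$. ∎

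## Appendix C. Hardness of E-WMC on 2-CNFs

E-MAJSAT asks whether some assignment to the choice variables of a formula makes it true for at least half of the assignments to the remaining variables. It is $\mathrm{NP}^{\mathrm{PP}}$-complete (Littman et al., 1998).

View the formula as a circuit $C$ whose marked inputs are the choice variables. Apply Lemma 4 with the given $T$ and $\delta$, and replace each $v'_j$ by the literal $\lnot v_j$. This is permitted because the lemma allows dependence within a pair. The result is a bounded-occurrence 2-CNF.

Give $v_j$ the interval $[(1-\delta)/2,(1+\delta)/2]$. Give every other variable the singleton interval at its prescribed probability. As the probabilities range over these intervals, $q$ ranges over $[0,1]^b$. By (5), the count reaches $T$ exactly when $\max_q\mathrm{acc}_C(q)\ge1/2$. The function $\mathrm{acc}_C$ is multilinear, so its maximum is attained on $\{0,1\}^b$. This is the E-MAJSAT condition.

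For the comparison $\le T$, apply the same construction to the negation of $C$. ∎

## Appendix D. Hardness for Compiled Systems

Deciding whether quadratic integer polynomials have a common real zero is $\exists\mathbb R$-complete. In the proof of Lemma 2, take $H$ to be the sum of their squares, and choose $K$ as in Appendix B. Then $F$ has no summation operators and has degree at most eight. In polynomial time we can expand it as $F=\sum_{i=1}^mc_iM_i(\xi)$, with monomials $M_i$ and integers $|c_i|\le2^h$.

We describe an OBDD whose state is a pair of registers $(A,B)\in\{-1,1\}^2$. Every random choice reads a fresh variable. First set $A$ by a fair coin, so that $\mathbb EA=0$. Then, for $i=1,\dots,m$, do the following.

1. Put $\mu_i=c_i2^{-h-i}$, and write $(1+\mu_i)/2=0.\beta_1\dots\beta_r$ in binary. Set $B=-1$. For $l=r,\dots,1$, toss a fair coin, and on heads set $B=2\beta_l-1$. Now $\mathbb EB=\mu_i$.
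2. For each factor $\xi_j$ of $M_i$, counted with multiplicity, read a variable of probability $\sigma(x'_j)$, and negate $B$ if it is false. Now $\mathbb EB=\mu_iM_i(\xi)$, where $\xi_j=\tanh(x'_j/2)$.
3. Toss a fair coin, and on heads set $A=B$.

Accept if $A=1$. At the end,

$$\mathbb EA=\sum_{i=1}^m2^{-(m-i+1)}\mu_iM_i(\xi)=2^{-m-h-1}F(\xi).$$

Thus (4) holds with $T=1/2$, for an OBDD of width four and an elementary network. The two implications at the end of Appendix B, applied to $F$ or to $-F$, complete the proof. ∎
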